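# A Counting Proof of Dictionary Recovery by Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Au-Yeung and Zanotti (2020) state that a clustering procedure nearly recovers all $r$ atoms of an overcomplete dictionary from $O(r^2\log r)$ signals of sparsity $s=O(r^{1/3})$. We give a short proof that uses Chernoff bounds for counts of supports and one row-sum estimate for a Gram matrix. It needs no random matrix theory and no randomness in the coefficient values. The theorem as printed is false, because its hypothesis on the coherence $\mu_0$ is too weak. We prove it when $s^2\mu_0$ is below an explicit constant, and we show that the stated model forces a restriction of this order. The sample size and the probability of success are at least as good as those originally claimed.

**Keywords** Dictionary learning · Clustering · Coherence

## 1 Introduction and Motivation

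Dictionary learning asks for a short list of vectors, called atoms, such that every observed signal is a combination of a few of them. One way to find an atom is to gather the signals that use it and compute their principal direction. A small example shows why this can work.

**Example 1** Let $a_0,\dots,a_N$ be orthonormal, and let $y_k=\pm a_0\pm a_k$ for $1\le k\le N$. In the matrix with columns $y_k$, the part along $a_0$ has norm $\sqrt N$ and the remainder has norm $1$. The principal direction is therefore close to $\pm a_0$ for large $N$. The signs play no role: it is enough that no other atom is repeated often.

**Dictionary learning.** We observe signals $y_k=Dx_k\in\mathbb R^d$ for $1\le k\le n$. The dictionary $D$ has columns $a_1,\dots,a_r$, and its coherence is $\mu_0=\max_{i\ne j}|\langle a_i,a_j\rangle|$. The vector $x_k$ has support $T_k$ of size $s$. We identify signals and atoms with their indices, and say that $k$ *uses* $j$ if $j\in T_k$.

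Fix $0<\delta\le0.02$. A vector $u$ *nearly recovers* $a_j$ if $\min_\pm\|u\pm a_j\|\le\delta$. Norms are Euclidean for vectors and spectral for matrices.

The main theorem of Au-Yeung and Zanotti (2020) comes in two forms. Their Theorem 1 asserts that the procedure of Sect. 2 nearly recovers every atom, with probability $1-O(1/r^2)$, once $n$ is at least of order $r^2\log r$. Their Theorem 3 gives the probability as at least

$$1-r\exp\left(-\frac{ns^2}{2r^2}\right).\tag{1}$$

Can the reasoning of Example 1 deliver this guarantee? We show that it can.

### 1.1 Main Contributions

(1) We prove both forms of the guarantee, for the original procedure, by counting. The precise statement is Theorem 1. The only probabilistic result that we cite is the Chernoff bound for a binomial variable.

(2) We remove the independence and mean-zero assumptions on the coefficients. Their values may even be chosen after all the supports are known.

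(3) We correct the coherence hypothesis. The printed statement cannot be proved verbatim, since Sect. 6 gives counterexamples to it. One of them shows that our bound on $\mu_0$ has the right dependence on both $s$ and $\delta$.

### 1.2 Model Assumptions

The assumptions of Au-Yeung and Zanotti can be summarized as follows.

- **(M1)** $y_k=Dx_k$, where $x_k$ is $s$-sparse and $r\ge d$.
- **(M2)** The atoms are unit vectors, and $(2s-1)\mu_0<1$.
- **(M3)** The vectors $x_k$ are pairwise independent. So are the non-zero entries of each $x_k$, given its support.
- **(M4)** (i) Non-zero entries satisfy $0<\alpha\le|x_k(j)|\le\beta$. (ii) $E[x_k(j)]=0$.
- **(M5)** $s\le O(r^{1/3})$.
- **(M6)** The supports $T_k$ are independent, uniformly random sets of size $s$.

We use neither (M3) nor (M4)(ii). In Sects. 2–5 we assume the rest, together with

$$s^2\mu_0+\frac{s^3}{r}\le\left(\frac{\delta\alpha}{4\beta}\right)^2.\tag{2}$$

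The bound on $s^3/r$ fixes the unspecified constant in (M5). The bound on $s^2\mu_0$ is the correction to (M2). A restriction of this order is already implicit in the original argument. Its Proposition 6 places the correlation threshold below $\alpha^2-s^2\beta^2\mu_0$, a number that is positive only if $s^2\mu_0<\alpha^2/\beta^2$.

### 1.3 Related Work

The procedure is a variant of the one in Agarwal et al. (2014, 2017). Their theorem is the closest earlier result, and it also requires $s^2\mu_0$ and $s^3/r$ to be below small constants. It needs fewer samples, but it assumes mean-zero coefficients and a bound on $\|D\|$, and its error bound contains a term of order $s^4/r$.

Au-Yeung and Zanotti split each cluster into good and bad signals. They control the good part by a concentration theorem for random matrices, bound the cross terms and the bad part separately, and then compare upper and lower estimates of the top eigenvalue. Proposition 4 below replaces all of these steps.

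Arora et al. (2014) analyze a different clustering method. Their Theorem 1.6, whose proof is sketched, already dispenses with mean-zero coefficients for $s=O(r^{1/4})$. Other correlation methods are studied by Arora et al. (2015) and, for orthonormal dictionaries, by Christie et al. (2026).

Several of our ingredients are borrowed. The threshold estimate (5) appears in the work of Agarwal et al. and of Au-Yeung and Zanotti, and in Arora et al. (2014, Lemma 2.3). The pair count in Proposition 1(a) is Claim 4.3 of Arora et al. (2014), up to a constant. The idea that the test detects a unique shared atom is due to Agarwal et al. Bounding a Gram matrix by its row sums is standard in sparse recovery (Donoho and Elad 2003). Our contribution is to apply that bound to the residuals of a whole cluster, and to reduce the test to statements about supports alone.

## 2 The Initialization Procedure

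Given a threshold $\tau$, call $k$ and $l$ *linked* if $|\langle y_k,y_l\rangle|>\tau$. Algorithms 1 and 2 of Au-Yeung and Zanotti start from an empty list $A$. They take the linked pairs $p\ne q$ in random order and do the following for each.

1. **Cluster.** Let $S$ be the set of indices linked to both $p$ and $q$. If $|S|$ is even, discard one member. (The rule for choosing it will not matter.)
2. **Test.** List $S$ in increasing order and form *couples*: the first member with the second, the third with the fourth, and so on. Accept $S$ if $|S|\ge2$ and the fraction of unlinked couples is at most $19s^3/r$.
3. **Extract.** If $S$ is accepted, let $u$ be a unit top eigenvector of $B=\sum_{k\in S}y_ky_k^T$. Add $u$ to $A$ if its distance from every member of $A$ exceeds $\epsilon_A$.

The procedure ends when $|A|>r$ or no pairs remain. An eigenvector is defined only up to sign, so we measure the distances in step 3 up to sign. We allow any parameters with

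$$s^2\beta^2\mu_0\le\tau<\alpha^2-s^2\beta^2\mu_0,\qquad 2\delta\le\epsilon_A\le1.\tag{3}$$

By (2), the values $\tau=\alpha^2/2$ and $\epsilon_A=0.3$ always qualify.

## 3 Probabilistic Bounds

Put

$$\rho=\frac sr,\qquad \eta=\frac{s^3}{r},\qquad L=n\rho^2 .$$

Condition (2) gives $\eta\le1/40000$. A signal uses a given atom with probability $\rho$, and two given atoms with probability at most $\rho^2$.

**Lemma 1** (Chernoff; see Mitzenmacher and Upfal 2005, Theorems 4.4 and 4.5) *A binomial variable $Z$ with mean $m$ satisfies $P(Z\ge3m)\le e^{-m}$ and $P(Z\le3m/4)\le e^{-m/32}$.*

**Definition 1** For a set $I$ of atoms, let $Q_I=\{k:T_k\cap I\ne\emptyset\}$, listed in increasing order. Write $Q_z$ for $Q_{\{z\}}$. Cut $Q_I$ into $\lfloor|Q_I|/3\rfloor$ disjoint triples of consecutive members, starting from the first. A triple is *split* if the support of its middle member is disjoint from the supports of the other two.

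**Proposition 1** *Let $L\ge2\log r$. With probability at least $1-r^2e^{-L}$, all of the following hold.*

*(a) Any two distinct atoms are used together by at most $3L$ signals.*

*(b) For each $z$, at most $3sL$ pairs of consecutive members of $Q_z$ share an atom other than $z$.*

*(c) If $1\le|I|\le s$, then $|Q_I|\ge3n\rho/4$.*

*(d) If $2\le|I|\le s$, then $Q_I$ has at least $|Q_I|/30$ split triples.*

*Proof* By Lemma 1, (a) fails for a given pair with probability at most $e^{-L}$, and (c) fails for a given $I$ with probability at most $e^{-n\rho/32}$.

For (b), reveal the supports in order. Whatever the past, the next support contains both $z$ and another atom of the latest member of $Q_z$ with probability at most $s\rho^2$. The count is thus stochastically dominated by a binomial variable with mean $sL$. So (b) fails for a given $z$ with probability at most $e^{-L}$.

For (d), let $t=|I|$ and condition on a value of the set $Q_I$ that satisfies (c). The supports of its members are independent and uniform among the $s$-sets that meet $I$. Let $\pi_j$ be the probability that such a set contains $j$. An unconditioned support meets $I$ with probability at least $t\rho-\binom t2\rho^2\ge0.99\,t\rho$, so $\pi_j\le1/(0.99\,t)$ for $j\in I$. The other $\pi_j$ are equal and have sum at most $s$. Two members therefore share an atom with probability at most

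$$\sum_j\pi_j^2\le\frac1{0.99^2\,t}+\frac{s^2}{r-s}<0.6 .$$

By conditioning on the middle support and using $E[f^2]\ge(E f)^2$, we see that a triple is split with probability at least $0.4^2$. The number of split triples is binomial, with mean at least $0.16\lfloor|Q_I|/3\rfloor\ge|Q_I|/20$. Hence (d) fails with conditional probability at most $e^{-|Q_I|/640}\le e^{-n\rho/900}$.

There are at most $r^s\le e^{sL/2}$ sets $I$, and $n\rho=Lr/s\ge40000\,sL$. So (c) and (d) hold for all $I$, except with probability at most $2e^{sL/2-44sL}\le e^{-L}$. The total probability of failure is at most $\left(\binom r2+r+1\right)e^{-L}\le r^2e^{-L}$. □

The rest of the argument is deterministic. In Propositions 2–4 we assume $L\ge2\log r$ and (a)–(d).

## 4 Correlation Threshold

Suppose that $x$ and $x'$ are $s$-sparse, with entries at most $\beta$ in absolute value. Expanding the inner product gives

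$$|\langle Dx,Dx'\rangle-\langle x,x'\rangle|\le s^2\beta^2\mu_0.\tag{4}$$

By (3), it follows that

$$|T_k\cap T_l|=1\ \Longrightarrow\ k,l\text{ are linked}\ \Longrightarrow\ T_k\cap T_l\ne\emptyset.\tag{5}$$

Fix a linked pair $p,q$, and let $S$ be its cluster after step 1. Put

$$I=T_p\cap T_q,\qquad N=|Q_I|,\qquad\Delta=3s^2L=3\eta n\rho.$$

The set $I$ is non-empty by (5), so (c) gives

$$3\le\Delta\le4\eta N\le10^{-4}N.\tag{6}$$

**Proposition 2** *The sets $S$ and $Q_I$ differ in at most $\Delta$ indices. Each atom outside $I$ is used by at most $3sL$ members of $S$.*

*Proof* Call $k$ exceptional if it uses distinct atoms $i\in T_p$ and $j\in T_q$. By (a), at most $3L(s^2-1)\le\Delta-1$ indices are exceptional. If $k$ is not exceptional and $T_k$ meets both $T_p$ and $T_q$, then it meets them in the same single atom. By (5), a non-exceptional $k$ is therefore linked to both $p$ and $q$ exactly when $k\in Q_I$. The discarded member accounts for at most one more difference.

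Now let $j\notin I$, say $j\notin T_p$. By (5), a member of $S$ that uses $j$ also uses one of the $s$ atoms of $T_p$. Apply (a) to these $s$ pairs. □

## 5 Proof of the Main Theorem

**Theorem 1** *Assume (M1), (M2), (M4)(i), (M6) and (2), and choose $\tau$ and $\epsilon_A$ as in (3). With probability at least*

$$1-r^2\exp\left(-\frac{ns^2}{r^2}\right),$$

*the procedure of Sect. 2 returns exactly $r$ vectors, one nearly recovering each atom. In particular, the probability of success is at least (1), and it is at least $1-1/r^2$ when $n\ge4(r/s)^2\log r$.*

**Plan of the Proof** We first show that a cluster is accepted exactly when its two generating signals share a single atom. We then show that such a cluster yields that atom, for the reason seen in Example 1.

**Proposition 3** *The cluster $S$ is accepted if and only if $|I|=1$.*

*Proof* By Proposition 2 and (6), the number of couples lies between $0.49N$ and $N$.

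Suppose that $I=\{z\}$. The couples span disjoint intervals of integers, and $S$ agrees with $Q_z$ on all but at most $\Delta$ of these intervals. Where they agree, the couple consists of consecutive members of $Q_z$. By (5), it is linked unless its members share a second atom. By (b), the number of unlinked couples is at most

$$\Delta+3sL\le2\Delta\le8\eta N<19\eta\cdot0.49N,$$

and $S$ is accepted.

Suppose that $|I|\ge2$. The split triples of $Q_I$ also span disjoint intervals, and $S$ agrees with $Q_I$ on all but at most $\Delta$ of them. Where they agree, the middle member is coupled with one of the other two, and this couple is unlinked by (5). By (d), there are at least $N/30-\Delta>19\eta N$ unlinked couples, and $S$ is rejected. □

**Proposition 4** *If $I=\{z\}$, then every unit top eigenvector $u$ of $B$ nearly recovers $a_z$.*

*Proof* Write the matrix with columns $y_k$, $k\in S$, as

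$$Y_S=a_z\xi^T+R,$$

where $\xi_k=x_k(z)$ and $R$ has columns $b_k=y_k-x_k(z)a_z$. By (4),

$$|\langle b_k,b_l\rangle|\le\beta^2\,|(T_k\cap T_l)\setminus\{z\}|+s^2\beta^2\mu_0 .$$

Sum this over $l\in S$. By Proposition 2, each atom of $T_k\setminus\{z\}$ is counted at most $3sL$ times. The largest eigenvalue of $R^TR$ is at most its largest absolute row sum, so (6) and (2) give

$$\|R\|^2\le\beta^2\left(\Delta+s^2\mu_0|S|\right)\le4\beta^2N(\eta+s^2\mu_0)\le\frac{\delta^2\alpha^2N}{4}.$$

At least $N-\Delta$ members of $S$ use $z$. Hence

$$\sigma:=\|Y_S\|\ge\|\xi\|-\|R\|\ge\alpha\sqrt{N-\Delta}-0.01\,\alpha\sqrt N\ge0.98\,\alpha\sqrt N .$$

Since $B=Y_SY_S^T$, there is a unit vector $v$ with

$$u=\frac{Y_Sv}{\sigma}=\frac{\langle\xi,v\rangle}{\sigma}\,a_z+\frac{Rv}{\sigma}.$$

The angle $\theta\in[0,\pi/2]$ between $u$ and the line through $a_z$ thus satisfies $\sin\theta\le\|R\|/\sigma\le\delta/1.96$. Finally,

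$$\min_\pm\|u\pm a_z\|=2\sin(\theta/2)\le\sqrt2\,\sin\theta\le\delta.\qquad\square$$

*Proof of Theorem 1* We may assume that $L\ge2\log r$, since otherwise the stated probability is negative. By Proposition 1, it suffices to show that the procedure succeeds under (a)–(d).

By Propositions 3 and 4, every vector computed in step 3 nearly recovers some atom. Up to sign, two vectors for the same atom are within $2\delta\le\epsilon_A$ of each other. Two vectors for different atoms are at distance at least $\sqrt{2-2\mu_0}-2\delta>1\ge\epsilon_A$. So $A$ keeps exactly the first vector computed for each atom. In particular, $|A|\le r$ throughout, and every linked pair is examined.

For each atom $z$, part (c) gives $|Q_z|-1>3sL$. By (b), some two consecutive members of $Q_z$ share only $z$. They are linked by (5), their cluster is accepted, and its top eigenvector nearly recovers $a_z$. This proves the first assertion.

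For the last two assertions, note that $r^2e^{-L}=(re^{-L/2})^2$. This is at most $re^{-L/2}$ whenever (1) is non-negative, and at most $1/r^2$ when $L\ge4\log r$. □

## 6 Why the Coherence Assumption Must Change

The examples in this section are not part of the proof of Theorem 1. Both satisfy (M1)–(M6) as printed, with $d=r$ and with $s^3/r$ as small as we like. The first refutes the printed theorem even for independent, symmetric coefficients.

**Example 2** Let $s=1$ and $\langle a_1,a_2\rangle=1/2$, with all other pairs of atoms orthogonal. Give atom 2 the coefficient $\pm2$ and every other atom the coefficient $\pm1$, with independent fair signs. The event $4(|Q_2|-1)>|Q_1|$ has probability tending to one as $n/r\to\infty$. We claim that on this event no threshold recovers $a_1$.

Suppose that a top eigenvector $u$ of some cluster nearly recovers $a_1$. Let $m_j$ be the number of members that use $j$. Then $m_1>0$, because $a_1$ is at distance $\sqrt3/2$ from the span of the other atoms. Every signal $y$ satisfies $|\langle y,2a_2\rangle|\ge|\langle y,a_1\rangle|$. So the cluster contains all of $Q_2$, apart from at most one discarded member, and $4m_2>m_1$.

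The reflection that exchanges $a_1$ and $a_2$ fixes the other atoms. Applying it to $u$ increases $u^TBu$ by

$$(4m_2-m_1)\left(\langle u,a_1\rangle^2-\langle u,a_2\rangle^2\right)\ge(4m_2-m_1)(0.98^2-0.52^2)>0.$$

This contradicts the choice of $u$.

The second example shows that, for every $s\ge2$, the printed theorem can fail as soon as $s^2\mu_0>16\delta^2$.

**Example 3** Let $s\ge2$ and $\alpha=\beta=1$. Let all pairs of distinct atoms have inner product $\mu_0$, where $16\delta^2/s^2<\mu_0<1/(2s-1)$. Take a large $r\equiv1\pmod{2\cdot s!}$.

Since $r$ and $s$ are coprime, the cyclic shifts modulo $r$ act freely on the $s$-sets of atoms. Each orbit covers every atom $s$ times, and the number of orbits, $(r-1)\cdots(r-s+1)/s!$, is even. Put $\varepsilon(T)=1$ on half of the orbits and $\varepsilon(T)=-1$ on the others, and let $x_k=\varepsilon(T_k)\mathbf 1_{T_k}$. These vectors are independent and have mean zero. Given the support, their entries are constants, and so are independent.

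Let $S$ be any non-empty set of signals. The vectors $D\mathbf 1_{T_k}$, $k\in S$, have a Gram matrix with positive entries. By the Perron–Frobenius theorem, the unit top eigenvectors of $B$ are $\pm Dc$, where $c$ is a positive combination of the vectors $\mathbf 1_{T_k}$. In particular, $\sum_jc_j\ge sc_z$ and $\langle Dc,a_z\rangle>0$ for every $z$. Near recovery of $a_z$ would therefore give

$$\delta^2\ge\|Dc-a_z\|^2\ge(1-\mu_0)(c_z-1)^2+\mu_0\Big(\sum_jc_j-1\Big)^2 .$$

As $\mu_0<1/3$, the first term forces $c_z\ge3/4$. Then $\sum_jc_j-1\ge3s/4-1\ge s/4$, and the second term exceeds $\delta^2$. Thus no atom is ever nearly recovered, whatever the sample size and the threshold.

**Remark 1** When $\alpha=\beta$ and $r$ is large, Theorem 1 applies for $s^2\mu_0\le\delta^2/32$. This is within an absolute constant of Example 3. That example takes (M4)(ii) as printed, as a condition on the unconditional mean. If the model is narrowed to independent symmetric coefficients, Example 2 shows that (M2) is still insufficient, but we do not claim that (2) is optimal there.

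## 7 Conclusion

With its coherence hypothesis corrected, the recovery theorem of Au-Yeung and Zanotti follows from four counts of supports and one row-sum bound. The proof also accounts for the sample size in the theorem. At $n$ of order $(r/s)^2\log r$, no pair of atoms occurs much more often than expected, and this keeps the residual of each accepted cluster small for every admissible choice of coefficients.

## References

Agarwal, A., Anandkumar, A., Jain, P., Netrapalli, P., Tandon, R.: Learning sparsely used overcomplete dictionaries. Proc. Mach. Learn. Res. (COLT) **35**, 123–137 (2014)

Agarwal, A., Anandkumar, A., Netrapalli, P.: A clustering approach to learning sparsely used overcomplete dictionaries. IEEE Trans. Inf. Theory **63**(1), 575–592 (2017). arXiv:1309.1952

Arora, S., Ge, R., Moitra, A.: New algorithms for learning incoherent and overcomplete dictionaries. Proc. Mach. Learn. Res. (COLT) **35**, 779–806 (2014). Statement numbers refer to arXiv:1308.6273

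Arora, S., Ge, R., Ma, T., Moitra, A.: Simple, efficient, and neural algorithms for sparse coding. arXiv:1503.00778 (2015)

Au-Yeung, E., Zanotti, G.: Fast overcomplete dictionary construction with probabilistic guarantees. Bull. Braz. Math. Soc., New Series **51**, 719–743 (2020)

Christie, A., Moscoso, M., Novikov, A., Papanicolaou, G., Tsogka, C.: Iterative atom refinement: a monotonicity principle for dictionary learning. arXiv:2609.23812 (2026)

Donoho, D.L., Elad, M.: Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization. Proc. Natl. Acad. Sci. **100**, 2197–2202 (2003)

Mitzenmacher, M., Upfal, E.: Probability and Computing. Cambridge University Press, Cambridge (2005)
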